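# Every Alternation Counts: A Strict Hierarchy for Hybrid Models with Unique-Hard or Noisy Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid language models switch back and forth between attention layers and recurrent layers. Merrill et al. (2026) asked whether switching more than once adds expressive power. We prove that every additional switch does, for causal models whose attention is either unique-hard or softmax with small Gaussian noise on its output. This result uses no complexity conjecture. For each $k$, we give a code evaluation task that a constant-width, log-precision model solves with $k$ pairs of attention and Gated DeltaNet layers. A model whose layer pattern does not contain these $2k$ layers in order stays at chance on an explicit distribution of programs with at most $n$ lines. This holds for any constant number of full-context attention layers, even when width, precision, recurrent depth and chain-of-thought length are $n^{o(1)}$ and the noise is as small as $n^{-o(1)}$. When these resources and the inverse noise level are polylogarithmic, replacing one missing alternation takes at least $(1-o(1))\log\log n$ attention layers. For noise-free log-precision attention, we show that two alternations are stronger than one at every constant depth, assuming that $\mathsf{NC}^1$ is not contained in nonuniform $\mathsf{TC}^0$.

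## 1 Introduction

Attention can retrieve any item from the context, and recurrence can apply a long sequence of updates in order. Hybrid models such as Olmo Hybrid (Merrill et al., 2026) combine the two by stacking attention with Gated DeltaNet (GDN; Yang et al., 2025; Grazzi et al., 2025). Merrill et al. showed that such a stack solves *state-based recall*, which neither layer type solves alone if $\mathsf{TC}^0\ne\mathsf{NC}^1$. They also showed that polynomially padded hybrids capture $\mathsf{NC}^1$.

Both constructions change layer type only once. Their trained model changes type many times, and their ablations favor interleaved attention over attention clustered in the middle of the network. They leave open whether the extra alternations increase expressivity (their Section 3.3), and suggest stacked versions of state-based recall as a candidate (their Section 5.1).

The difficulty is that a model with few alternations may still be deep. A block of full-attention layers can follow pointers and rearrange the sequence. An earlier recurrent block can supply it with parities and other precomputed data. The hybrid lower bounds of Ye et al. (2026), Eitan et al. (2026) and Cooper et al. (2026) avoid this difficulty by fixing the number of attention layers or restricting the attention window.

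We prove a hierarchy that holds for full-context attention at every constant depth. Write $\mathsf A$ for an attention layer and $\mathsf G$ for a recurrent layer. To each word $\sigma$ in these letters we associate a code evaluation problem $\mathrm{Eval}(\sigma)$, which a small hybrid with layer pattern $\sigma$ solves (Theorem 1). Our main result is a converse for unique-hard and noisy softmax attention. **If $\sigma$ alternates, then a fixed layer pattern solves $\mathrm{Eval}(\sigma)$ at size $n^{o(1)}$ only if it contains $\sigma$ as a subsequence** (Corollary 2.1). For $\sigma=(\mathsf{AG})^k$, every other pattern stays at chance, even with a short chain of thought (Theorem 2). The competing model may use arbitrary nonlinear recurrences, attention scores and position-wise functions.

We also treat the noise-free log-precision setting in which the question was posed. There, a three-layer model with pattern $\mathsf{AGA}$ solves a task that no constant-depth model with one alternation solves, unless $\mathsf{NC}^1\subseteq\mathsf{TC}^0/\mathrm{poly}$ (Theorem 3).

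## 2 Model and Task Overview

### 2.1 Architecture

Layer patterns are read from input to output, and logarithms are in base 2. An *alternation* is a pair of adjacent layers of different types. We use one parameter $R$ to bound every resource.

> **Definition 1: Hybrid Model of Size $R$.** Fix a context length $n$, an integer $R\ge\log n$, and a pattern $\pi\in\{\mathsf A,\mathsf G\}^*$ with $|\pi|\le R$. On an input of at most $n$ tokens, position $t$ holds a state $h_t^\ell\in\{0,1\}^R$ after layer $\ell$. The state $h_t^0$ is any function of $t$ and the $t$-th token.
>
> - A **recurrent layer** has memories $s_t^\ell\in\{0,1\}^R$, with $s_0^\ell$ fixed. The pair $(s_t^\ell,h_t^\ell)$ is any function of $(t,s_{t-1}^\ell,h_t^{\ell-1})$.
> - An **attention layer** has at most $R$ scalar heads. At position $t$, a head gives each $u\le t$ a score depending on $(t,h_t^{\ell-1},u,h_u^{\ell-1})$ and a value in $[0,1]$ depending on $(u,h_u^{\ell-1})$. Scores are real, and may also be $-\infty$ when $u<t$. The state $h_t^\ell$ is any measurable function of $t$, $h_t^{\ell-1}$ and the head outputs.
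> - A **unique-hard head** outputs the value at the leftmost (or rightmost) position of maximum score. A **noisy head** outputs the mean of the values under softmax or averaging-hard weights, plus independent $\mathcal N(0,\eta^2)$ noise for some fixed $\eta\ge1/R$.
>
> The answer is a function of the last position and its final state. With **chain of thought**, the model may first generate up to $R$ further tokens autoregressively, either deterministically or by sampling.

A vector-valued head counts as several scalar heads, and bounded values can be rescaled to $[0,1]$. The definition permits any positional encoding, logit scale, sliding window or normalization. Its recurrent layers include bounded-precision GDN, Mamba and LSTM layers.

It also covers noise-free models that tolerate small numerical errors. Suppose such a model has size $R$ and stays correct whenever each head output is perturbed by at most $1/R$. Noise with $\eta=R^{-2}$ exceeds this tolerance somewhere with probability $e^{-\Omega(R^2)}$. Adding it therefore gives an accurate model of size $R^2$ in the sense of Definition 1.

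### 2.2 Task

Our task stacks the two operations behind state-based recall: reading a stored bit and swapping variables.

> **Definition 2: Nested State-Based Recall.** A program acts on five Boolean variables, and its line $t$ logs a bit $y_t$. Each line has an operand, which is a literal $0$ or $1$ or a reference $y_p$ with $p<t$. Let $c_t$ be the value of this operand. There are two kinds of line:
>
> - `print c` logs $c$ and resets the variables to $(0,1,0,0,0)$.
> - `swap i j if c` exchanges variables $i\ne j$ if $c=1$, and then logs variable 1.
>
> The first line is a `print`, and the answer is the last logged bit. A *routine* is a maximal run of consecutive `swap` lines.
>
> The *dependency graph* has vertices $c_t$ and $y_t$, which are identified on `print` lines. Each reference gives an edge $y_p\to c_t$ labelled $\mathsf A$. Any two lines $u\le t$ of one routine give an edge $c_u\to y_t$ labelled $\mathsf G$. A program has **shape** $\sigma$ if the labels along each directed path form a subsequence of $\sigma$. The problem $\mathrm{Eval}(\sigma)$ is to find the answer of a program of shape $\sigma$.

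For example, consider $k$ stages of routines, where each stage reads bits logged by the stage before it and the first stage reads printed literals. This program has shape $(\mathsf{AG})^k$.

Each line is one token, so a token may carry a line number. A model *solves* $\mathrm{Eval}(\sigma)$ if, without chain of thought, it is correct with probability at least $2/3$ on every such program of at most $n$ lines.

## 3 Expressive Power of Alternation

### 3.1 Background: Depth and Layer Order

**Counting Attention Layers.** Chen, Peng and Wu (2025) proved unconditional lower bounds for multi-layer causal transformers. They split the input into segments of rapidly decreasing length, so that a later segment can extract little information from an earlier one. We borrow this arrangement. Ye et al. (2026) extended their argument to hybrids, and Eitan et al. (2026) obtained stronger bounds for blocks with one attention layer. The composition tasks in these works are solved by pure transformers of constant depth, so they cannot show that alternation is necessary.

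**Restricting the Window.** The closest result is due to Cooper et al. (2026), who separate layer orderings by a subsequence criterion. Their attention layers are arbitrary functions of a bounded window, and their tasks contain gaps that only recurrence can cross. Their conclusion is that a wrong ordering needs a large window, state or precision. It therefore places no limit on the full-context attention used in Olmo Hybrid. In our lower bound, every attention layer sees the whole prefix.

### 3.2 Background: Attention After Preprocessing

Unique-hard attention cannot compute parity (Hahn, 2020; Hao et al., 2022), and Steifer (2026) uses parity to separate hybrids from attention-only decoders at constant precision. Such arguments stop applying after the first recurrent layer, which can compute parity itself.

We need a limitation that survives preprocessing. Bun, Kothari and Thaler (2021), building on Sherstov (2018), proved that linear-size $\mathsf{AC}^0$ circuits have sublinear approximate degree. They deduced that these circuits cannot compute inner product even when given parities of the input. Filmus et al. (2020) study the corresponding question for arbitrary preprocessing. Our Lemma 4 adapts the Sherstov and Bun–Kothari–Thaler argument to an attention layer. The main new step is Lemma 5, which carries this hardness through any number of alternations, although the segments of the input have already interacted in earlier layers.

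### 3.3 Interleaved Hybrids Evaluate Nested Programs

> **Theorem 1: One Layer per Letter.** For every word $\pi$, a hybrid with pattern $\pi$ solves $\mathrm{Eval}(\sigma)$ for all subsequences $\sigma$ of $\pi$ and all large $n$. It has constant width, $O(\log n)$ precision, one head per layer, ReLU feedforward networks and weights independent of $n$. Its embedding includes the position $t$, its square and the referenced line number. Its recurrent layers are GDN with negative eigenvalues and gates in $[0,1]$.
>
> With unique-hard, averaging-hard or softmax heads and no noise, the model is always correct. With noise $\eta=1/\lceil\log n\rceil$, it is correct with probability $1-o(1)$.

*Proof Sketch.* Every position stores guesses for its operand and its logged bit. An attention layer refreshes all references, and a GDN layer reruns all routines. Each layer thus extends the correct guesses along edges with its own label. Appendix A gives the construction.

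### 3.4 A Missing Alternation Cannot Be Replaced by Constant Depth

> **Theorem 2: Alternation Separation.** There is an absolute constant $R_0$ with the following property. Let $k\ge1$, and let $\pi$ be a pattern with $L$ attention layers that does not contain $(\mathsf{AG})^k$ as a subsequence. Suppose that $R\ge R_0$ and
> $$n\ \ge\ R^{\,2^{L+2k+7}}.$$
> Then there is a distribution on programs of shape $(\mathsf{AG})^k$ with at most $n$ lines, depending only on $\pi$, $k$ and $R$, on which every size-$R$ model (Definition 1) with pattern $\pi$ has accuracy at most $\frac12+2^{-R}$. This holds even with chain of thought.

For fixed $k$ and $L$, the bound applies up to size $n^{\varepsilon}$ with $\varepsilon=2^{-(L+2k+7)}$. The number of recurrent layers may grow at that rate as well.

*Proof Sketch.* The hard program computes $v_j=W_jv_{j-1}$ over $\mathbb F_2$ for $j=1,\dots,k$. The matrices are random and their dimensions decrease rapidly. Segment $j$ of the program encodes $W_j$.

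We first replace each noisy head by $\mathrm{poly}(R)$ hard selections. We then split $\pi$ into $k$ phases of the form $\mathsf G^*\mathsf A^*$. The invariant is that an observer who makes few queries to the first $j$ phases on segments $0,\dots,j$ cannot predict any nontrivial parity of $v_j$.

In the inductive step, polynomial approximation removes the attention block of phase $j$. The recurrent block receives only a short message from the earlier segments, and we sum over its possible values. The Cauchy–Schwarz inequality then removes the unrestricted computation on those segments. What remains is two runs of the first $j-1$ phases, on two independent choices of $W_j$. One observer can perform both runs, so the invariant for $j-1$ applies. Appendix B gives the full proof.

The separation extends to every alternating word, whatever its first and last letters.

> **Corollary 2.1: Strict Alternation Hierarchy.** Let $\sigma$ be a nonempty word with no two equal adjacent letters. Suppose a size-$R$ model (Definition 1) with $L$ attention layers solves $\mathrm{Eval}(\sigma)$ at context length $n\ge4$, and its pattern does not contain $\sigma$ as a subsequence. Then
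> $$L\ \ge\ \log\frac{\log n}{\log R}-|\sigma|-O(1),$$
> where the constant is absolute. Hence a fixed pattern solves $\mathrm{Eval}(\sigma)$ at size $n^{o(1)}$ if and only if it contains $\sigma$ as a subsequence.

A pattern with $r$ alternations contains no alternating word of length $r+2$. So at constant depth and size $n^{o(1)}$, models with $r+1$ alternations solve a problem that models with $r$ alternations cannot, for every $r$. At polylogarithmic size, a model with the wrong pattern needs at least $(1-o(1))\log\log n$ attention layers.

### 3.5 Alternation with Exact Attention

Without noise, averaging attention counts exactly and can compute the parities used above. We handle this setting by a different argument.

Call a model an *exact log-precision hybrid* if it has a fixed pattern, $O(\log n)$-bit states and memories, and no noise, and if each attention layer, together with its position-wise function, is computed by constant-depth threshold circuits of polynomial size. Standard log-precision softmax and averaging-hard layers have such circuits (Merrill and Sabharwal, 2023; Chiang, 2025). Recurrent layers remain arbitrary. This class includes the log-precision hybrids of Merrill et al. (2026).

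> **Theorem 3: Two Alternations Beat One.** Assume $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0/\mathrm{poly}$. Then no family of exact log-precision hybrids with a fixed pattern in $\mathsf G^*\mathsf A^*\mathsf G^*$ solves $\mathrm{Eval}(\mathsf{AGA})$. In particular, one alternation in either order fails at every constant depth, while three layers suffice by Theorem 1.

*Proof Sketch.* We encode many instances of an $\mathsf{NC}^1$ problem as routines, in such a way that the first recurrent block acts only locally. The final line asks for the result of one routine. The last recurrent block reaches this line with one of polynomially many memories. Trying all of them gives a $\mathsf{TC}^0$ circuit that lists polynomially many candidates for the vector of all results. A halving argument turns this list into a circuit for a single instance. Appendix C gives the full proof.

### 3.6 Discussion: Interleaving and Its Substitutes

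**Layer Placement.** The middle placement tested by Merrill et al. (2026) has the form $\mathsf G^*\mathsf A^*\mathsf G^*\mathsf A$, which avoids $\mathsf{AGAG}$. Three repetitions of their interleaved block $\mathsf{GGGA}$ contain it. Under Definition 1, this twelve-layer interleaved model therefore solves a task that middle placement cannot solve at any constant depth and size $n^{o(1)}$. Our exponents are small, so this is an asymptotic statement. It does not establish the cause of their measured difference in loss.

**Depth and Padding.** Enough of either resource does replace alternation. Parallel prefix computation runs the routines with $O(\log n)$ attention layers (Liu et al., 2023). Where the required depth lies between $\log\log n$ and $\log n$ remains open. Also, $\mathrm{Eval}(\sigma)$ is solvable in $\mathsf{NC}^1$ for fixed $\sigma$, so the padded construction of Merrill et al. solves it with exact attention and one alternation.

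**Exact Attention.** We do not prove the full hierarchy for noise-free averaging attention. Even the case $\sigma=\mathsf G$ asks whether log-precision transformers can track permutations of five objects, which is known to be impossible only under complexity assumptions. Theorem 3 settles one versus two alternations, using the nonuniform version of the assumption made by Merrill et al.

## 4 Conclusion

For hybrids with unique-hard or noisy softmax attention, every alternation between attention and recurrence adds expressive power. Constant depth and subpolynomial size cannot make up for a missing one. On the tasks $\mathrm{Eval}((\mathsf{AG})^k)$, a subpolynomial chain of thought does not help either. For exact log-precision attention, the second alternation adds power unless $\mathsf{NC}^1$ has nonuniform $\mathsf{TC}^0$ circuits. In both settings the separating tasks are simple programs whose routines read the results of earlier computation.

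## A Proofs: Power of Interleaved Hybrids

*Proof of Theorem 1.* A program of shape $\sigma$ also has shape $\pi$, so it suffices to solve $\mathrm{Eval}(\pi)$.

Position $t$ stores $t$, $t^2$, the referenced line number $p$ (with $p=t$ for a literal), and a constant-size description of the rest of its line. It also stores two bits $\hat c_t$ and $\hat y_t$. Initially $\hat c_t$ is the literal, or $0$ for a reference. On `print` lines we always keep $\hat y_t=\hat c_t$. On `swap` lines $\hat y_t$ starts at $0$. Every overwrite below is a fixed Boolean function of constantly many bits, so a fixed ReLU network performs it.

**Attention Layers.** Use the query $(8p,-4)$, the key $(u,u^2)$ and the value $\hat y_u$. The score is $4p^2-4(u-p)^2$, so either kind of hard attention returns $\hat y_p$. Softmax places mass at most $2\sum_{d\ge1}e^{-4d^2}<0.04$ away from $p$. If the noise has magnitude at most $1/4$, the head output $z$ is within $1/3$ of $\hat y_p$, and so
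$$\mathrm{ReLU}(3z-1)-\mathrm{ReLU}(3z-2)=\hat y_p .$$
Lines with a reference overwrite $\hat c_t$ with this bit. The probability that any noise term exceeds $1/4$ in magnitude is at most $2n|\pi|e^{-1/(32\eta^2)}=o(1)$.

**Recurrent Layers.** One row $S_t\in\mathbb R^{1\times5}$ of a GDN state evolves by
$$S_t=\alpha_tS_{t-1}(I-2\beta_t\mathbf k_t\mathbf k_t^\top)+v_t\mathbf k_t^\top .$$
On a `print` line, take $\alpha_t=0$, $v_t=1$ and $\mathbf k_t=e_2$. This sets $S_t=(0,1,0,0,0)$. On a `swap` line, take $\alpha_t=1$, $\beta_t=\hat c_t$, $v_t=0$ and $\mathbf k_t=(e_i-e_j)/\sqrt2$. As in Grazzi et al. (2025), this exchanges entries $i$ and $j$ exactly when $\hat c_t=1$. Each `swap` line overwrites $\hat y_t$ with $S_te_1$. The row $S_t$ is always a standard basis vector.

**Correctness.** Call a vertex *$\ell$-ready* if the labels on every path ending there form a subsequence of $\pi_1\cdots\pi_\ell$. We show by induction that its guess is correct after layer $\ell$.

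Vertices without incoming edges are literals, and their guesses are always correct. All edges entering any other vertex have one label $X$. Suppose this vertex is $\ell$-ready. If $\pi_\ell=X$, its predecessors are $(\ell-1)$-ready, and layer $\ell$ computes it from their correct guesses. If $\pi_\ell\ne X$, the vertex is already $(\ell-1)$-ready, and layer $\ell$ leaves its guess unchanged. Every vertex is $|\pi|$-ready, which completes the proof. ∎

## B Proofs: The Alternation Hierarchy

Throughout the proof of Theorem 2, $R$ exceeds a sufficiently large absolute constant. A quantity is *negligible* if it is at most $e^{-cR^2}$ for an absolute constant $c>0$.

### B.1 From Noisy Attention to Selections

The first lemma simulates a noisy mean from samples. It uses rejection sampling with an estimate of the exponential series, an idea from noisy Monte Carlo methods (Bhanot and Kennedy, 1985).

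**Lemma 1.** *Let $\eta\ge1/R$. There is a randomized procedure that takes $R^{13}$ independent samples from an unknown distribution on $[0,1]$ with mean $z$, and whose output is within negligible total variation distance of $\mathcal N(z,\eta^2)$.*

*Proof.* We may assume $\eta=1/R$, because further independent noise can be added at the end.

A *batch mean* is the average of $R^8$ fresh samples. Call it *good* if it is within $R^{-3}$ of $z$. By Hoeffding's inequality, it fails to be good with probability at most $2e^{-2R^2}$.

Draw a batch mean $\hat z$, and then run up to $R^2$ trials. In each trial, draw $\xi\sim\mathcal N(0,1)$ and batch means $z_1,\dots,z_{R^2}$, and set
$$\theta_i=\xi R(z_i-\hat z),\qquad Y=\frac12\sum_{d=0}^{R^2}\frac{\theta_1\cdots\theta_d}{d!}.$$
If $|\xi|>R$, reject. Otherwise accept with probability equal to $Y$ clipped to $[0,1]$. Output $\hat z+\xi/R$ at the first acceptance, or $0$ if every trial rejects. This uses at most $R^8(1+R^4)\le R^{13}$ samples.

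Condition on a good $\hat z$, and put $\Delta=R(z-\hat z)$, so that $|\Delta|\le R^{-2}$. Fix $\xi$ with $|\xi|\le R$. The $\theta_i$ are independent with mean $\xi\Delta$, and $|\xi\Delta|\le1/R$. Hence $\mathbb E Y$ differs negligibly from $\frac12e^{\xi\Delta}$.

If every $z_i$ is good, then $|\theta_i|\le2/R$ and $Y\in[0,1]$. In all cases $|\theta_i|\le R^2$, so $|Y|\le e^{R^2}/2$. Clipping therefore changes the expectation by at most $2R^2e^{-2R^2}\cdot e^{R^2}/2$, which is negligible.

Let $\varphi$ be the standard normal density. The Gaussian tails beyond $R$ are negligible. So the unnormalized density of an accepted $\xi$ is within negligible $L^1$ distance of
$$\tfrac12\varphi(\xi)e^{\xi\Delta}=\tfrac12e^{\Delta^2/2}\varphi(\xi-\Delta).$$
Thus each trial accepts with probability at least $1/3$, and an accepted $\xi$ is negligibly far in distribution from $\mathcal N(\Delta,1)$. All trials reject with probability at most $(2/3)^{R^2}$. Since $\hat z+\Delta/R=z$, the lemma follows. ∎

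A **selection network** is a deterministic model as in Definition 1 whose attention layers take the following form. Put $H=R^{14}$. In layer $\ell$, the pair $(t,h_t^{\ell-1})$ determines $H$ strict total orders on all (position, state) pairs. Each order selects the largest of the pairs $(u,h_u^{\ell-1})$ with $u\le t$. The new state is a function of $t$, $h_t^{\ell-1}$ and the $H$ selected pairs.

**Lemma 2.** *For every size-$R$ model and input distribution, some selection network with the same pattern has accuracy at most $2^{-2R}$ below that of the model.*

*Proof.* A unique-hard head is a single selection. For a softmax head, draw independent standard Gumbel variables $\gamma_u$ and order the pairs $(u,a)$ by their score plus $\gamma_u$. By the Gumbel-max identity, the selected position is distributed according to the softmax weights. For an averaging-hard head, order first by score and then by $\gamma_u$, which selects a uniformly random maximizer. Break any remaining ties by a fixed order.

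For each noisy head and position, make $R^{13}$ such selections with fresh randomness, and apply Lemma 1 to the selected values. Conditional on the layer's input, these values are independent and their mean is the noise-free head output.

Couple this simulation with the model, position by position and layer by layer. There are at most $(n+R)R^2\le2^{R+1}R^2$ head evaluations, so the two runs differ with probability at most $2^{-2R}$. Finally, fix all randomness, including any used to sample generated tokens, at a value whose accuracy is at least the average. ∎

It now suffices to bound the accuracy of a fixed selection network.

### B.2 The Hard Distribution

Occurrences of $\mathsf{AG}$ as two adjacent letters cannot overlap, so $\pi$ has at most $k-1$ of them. Cut $\pi$ in the middle of each, and add empty pieces if necessary. This splits $\pi$ into $k$ **phases**, where phase $j$ has the form $\mathsf G^*\mathsf A^{L_j}$ and $\sum_jL_j=L$. Let $\ell_j$ be the number of layers in the first $j$ phases, with $\ell_0=0$. Set
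$$N_k=R^{64},\qquad N_{j-1}=N_j^{\,2^{L_j+2}}\quad(1\le j\le k).$$
Then $N_{j-1}\ge N_j^4$ and $N_0=R^{2^{L+2k+6}}$.

Draw $v_0\in\mathbb F_2^{N_0}$ and $W_j\in\mathbb F_2^{N_j\times N_{j-1}}$ uniformly and independently, and let $v_j=W_jv_{j-1}$. The program consists of the following parts, in order.

- **Segment 0** prints the entries of $v_0$ as literals.
- **Segment $j$**, for $1\le j\le k$, contains for each row $r$ of $W_j$ the line `print 0` followed by $N_{j-1}$ lines `swap 1 2 if c`. In the $i$-th of these lines, the operand refers to the line that logs $v_{j-1}[i]$ if $W_j[r,i]=1$, and is the literal $0$ otherwise. The last line of this routine logs $v_j[r]$.
- **The final line** is `swap 1 2 if 0`, which logs the last entry of $v_k$ again.

The length is at most $N_0+4N_0N_1+1\le N_0^2\le n$. For the purpose of shape, count the final line as part of segment $k$. Every $\mathsf A$-edge goes from one segment to the next. Every $\mathsf G$-edge stays inside a segment $j\ge1$, and no path has two consecutive $\mathsf G$-edges. So the program has shape $(\mathsf{AG})^k$.

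### B.3 Observers

Let $T_j$ be the last position of segment $j$, so that the final line is at $T_k+1$. A **$j$-probe** is one of the following questions about a layer $\ell\le\ell_j$.

1. If layer $\ell$ is recurrent: what is $s^\ell_{T_j}$?
2. If layer $\ell$ is an attention layer: under a given strict total order, which of the pairs $(u,h_u^{\ell-1})$ with $u\le T_j$ is largest?

A probe has at most $2^{2R}$ possible answers, since $T_j\le n\le2^R$. By causality, its answer depends only on $(v_0,W_1,\dots,W_j)$.

A **$j$-observer of cost $Q$** is a decision tree of depth at most $Q$ that makes $j$-probes and outputs a number in $[-1,1]$. There are no $0$-probes, so a $0$-observer is constant.

**Lemma 3.** *Suppose $M\ge1$ given tokens follow position $T_j$. Their states and memories through layer $\ell_j$ can be computed with $R^{15}M$ adaptive $j$-probes. For $j=k$, this also holds if the tokens after the first are generated by the network.*

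*Proof.* Process the new positions in order, and the layers in order at each position. A recurrent layer needs one probe in total, to obtain its incoming memory. For each selection in an attention layer, the observer already knows the order. It probes for the largest pair in the prefix and compares that pair with the new positions it has computed. The cost is at most $RHM=R^{15}M$. When $j=k$, the observer knows each final state and hence the next generated token. ∎

### B.4 Removing an Attention Layer

Fix $j\ge1$. Let $x=(v_0,W_1,\dots,W_{j-1})$, let $I$ be the set of positions in segment $j$, and let $M=|I|$. All functions in this subsection are functions of $(x,W_j)$.

An **$\ell$-box** is a function of the form
$$\prod_{t\in I}\mathbf 1[h_t^\ell\in S_t],\qquad S_t\subseteq\{0,1\}^R .$$
A product of $\ell$-boxes is an $\ell$-box. The **weight** of a linear combination is the sum of the absolute values of its coefficients. The symbol $\alpha(x)$ always denotes some $\{0,1\}$-valued function of $x$.

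Fix an order, a position $t\le T_j$ and a pair $(u^*,a^*)$. The event that $(u^*,a^*)$ is the largest of the pairs $(u,h_u^\ell)$ with $u\le t$ is a conjunction of conditions on single positions. The states before $I$ depend only on $x$. Therefore
$$\text{the indicator of this event equals }\alpha(x)\,B\text{ for some }\ell\text{-box }B.\tag{1}$$

We use the following theorem of Buhrman et al. (1999). *There is an absolute constant $C\ge1$ such that, for every integer $M\ge1$ and real $E\ge1$, some real polynomial of degree at most $C\sqrt{ME}$ is within $2^{-2E}$ of $\mathrm{AND}_M$ everywhere on $\{0,1\}^M$.* When $2E\ge M$, the exact polynomial suffices.

**Lemma 4.** *Let $\ell$ be an attention layer and let $E\ge1$. Every $\ell$-box is pointwise within $2^{-2E}$ of a linear combination of functions $\alpha(x)B$, where each $B$ is an $(\ell-1)$-box, of weight at most $2^{(R^{16}-1)\sqrt{ME}}$.*

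*Proof.* The box is the AND of the bits $z_t=\mathbf 1[h_t^\ell\in S_t]$. Replace the AND by the polynomial above, which has degree at most $D=\lfloor C\sqrt{ME}\rfloor$. Expand this polynomial in the characters $\prod_{t\in J}(-1)^{z_t}$ with $|J|\le D$. There are at most $(M+1)^D\le2^{(R+1)D}$ of these. Each coefficient has absolute value at most 2, because the polynomial is bounded by 2 on the cube.

Fix $J$. Its *record* lists, for each $t\in J$, the state $h_t^{\ell-1}$ and the $H$ pairs selected at $t$. The record determines the character, and there are at most $2^{(R+2RH)D}$ records. The states listed in a record fix all the orders involved. By (1), the indicator of a given record therefore has the form $\alpha(x)B$ for an $(\ell-1)$-box $B$.

Write each character as a signed sum of these indicators. The logarithm of the total weight is at most
$$1+(2R+1+2R^{15})D\ \le\ 4CR^{15}\sqrt{ME}\ \le\ (R^{16}-1)\sqrt{ME}.\qquad∎$$

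### B.5 Induction over Alternations

**Lemma 5.** *For $0\le j\le k$, every $j$-observer $\Phi$ of cost $N_j^2$ and every nonzero $\lambda\in\mathbb F_2^{N_j}$ satisfy*
$$\left|\mathbb E\left[(-1)^{\langle\lambda,v_j\rangle}\,\Phi\right]\right|\le2^{-N_j}.$$

*Proof.* For $j=0$, the observer is constant and $v_0$ is uniform, so the expectation is zero.

Let $j\ge1$ and assume the claim for $j-1$. Keep the notation of Section B.4, and write $N=N_j$, $N'=N_{j-1}$ and $W=W_j$. Then $M=N(N'+1)$. Put $g=\ell_j-L_j$. Layers $\ell_{j-1}+1,\dots,g$ are recurrent, and layers $g+1,\dots,\ell_j$ are attention layers. Let $Z(x,W)$ list all states and memories at positions in $I$ through layer $g$.

**Step 1: Expand the observer.** For $g\le\ell\le\ell_j$, an *$\ell$-term* is a function
$$\alpha(x)\,\beta(Z)\prod_{i=g+1}^{\ell}B_i ,$$
where $\beta$ is $\{0,1\}$-valued and $B_i$ is an $i$-box. A product of $\ell$-terms is an $\ell$-term. A box at a layer $i\le g$ is a function of $Z$, so it can be absorbed into $\beta$.

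The answer to a probe of a recurrent layer is part of $Z$. For a probe of an attention layer, the indicator of any given answer has the form (1). Hence the indicator of reaching any given leaf of $\Phi$ is an $\ell_j$-term. There are at most $2^{2RN^2}\le2^{N^3}$ leaves. So $\Phi$ is a combination of $\ell_j$-terms of weight at most $2^{E_0}$, where $E_0=N^3$.

**Step 2: Remove the attention block.** Put $K=R^{32}M$. Since $N\ge R^{64}$, we have
$$NN'\le K\le N^2N'/8.\tag{2}$$
Define $E_{i+1}=\sqrt{KE_i}$, so that $E_i=K(E_0/K)^{2^{-i}}$. By (2) and the choice of $N'$,
$$E_0/K\ \le\ N^{2-2^{L_j+2}}\ \le\ N^{-2^{L_j+1}}.$$
It follows that
$$E_0\le E_1\le\dots\le E_{L_j}\le K/N^2\le N'/8\le M.\tag{3}$$

Suppose $i<L_j$ and we have a combination of $(\ell_j-i)$-terms of weight at most $2^{E_i}$. Apply Lemma 4 with $E=E_i$ to the top box of each term. This changes the function by at most $2^{E_i}2^{-2E_i}\le2^{-E_0}$ at every point. The result is a combination of $(\ell_j-i-1)$-terms. Since $E_i\le M$, the logarithm of its weight is at most
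$$E_i+(R^{16}-1)\sqrt{ME_i}\ \le\ R^{16}\sqrt{ME_i}=E_{i+1}.$$

After $L_j\le R$ steps, $\Phi$ is pointwise within $R\,2^{-N^3}$ of a combination of functions $\alpha(x)\beta(Z)$. By (3), its weight is at most $2^{N'/8}$.

**Step 3: Remove the recurrent block.** Let $\mu(x)$ list the memories $s^\ell_{T_{j-1}}$ for $\ell_{j-1}<\ell\le g$. It has at most $R^2$ bits.

For each possible value $m$ of this list, define $Z_m(x,W)$ as follows. Run the first $\ell_{j-1}$ layers normally. Then run layers $\ell_{j-1}+1,\dots,g$ on $I$ alone, starting from the memories $m$. These layers are all recurrent, so $Z=Z_{\mu(x)}$. Thus
$$\alpha(x)\beta(Z)=\sum_m\alpha(x)\,\mathbf 1[\mu(x)=m]\;\beta(Z_m(x,W)).$$

Fix $\beta$ and $m$, and set $\Psi_W(x)=\beta(Z_m(x,W))$. The tokens of segment $j$ depend only on $W$. By Lemma 3, for each fixed $W$ the function $\Psi_W$ is a $(j-1)$-observer of cost $R^{15}M$.

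We have now approximated $\Phi$ by a combination of functions $\alpha(x)\Psi_W(x)$ of weight at most $2^{N'/8+R^2}$.

**Step 4: Remove the computation on the prefix.** We argue as in the usual discrepancy bound for inner product (Chor and Goldreich, 1988). Let $W'$ be an independent copy of $W$. Since $x$ and $W$ are independent, Cauchy–Schwarz gives
$$
\begin{aligned}
\left|\mathbb E_{x,W}\left[(-1)^{\langle\lambda,Wv_{j-1}\rangle}\alpha(x)\Psi_W(x)\right]\right|^2
&\le\mathbb E_x\left|\mathbb E_W\left[(-1)^{\langle\lambda,Wv_{j-1}\rangle}\Psi_W(x)\right]\right|^2\\
&=\mathbb E_{W,W'}\,\mathbb E_x\left[(-1)^{\langle\lambda',v_{j-1}\rangle}\Psi_W(x)\Psi_{W'}(x)\right],
\end{aligned}
$$
where $\lambda'=(W+W')^\top\lambda$.

Because $\lambda\ne0$, the vector $\lambda'$ is uniform in $\mathbb F_2^{N'}$, and it vanishes with probability $2^{-N'}$. For fixed $W$ and $W'$, the product $\Psi_W\Psi_{W'}$ is a $(j-1)$-observer. By (2), its cost is at most $2R^{15}M\le K\le(N')^2$. Whenever $\lambda'\ne0$, the induction hypothesis bounds the inner expectation in absolute value by $2^{-N'}$. The displayed square is therefore at most $2^{1-N'}$.

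**Step 5: Collect the bounds.** Using $N'\ge N^4$ and $N\ge R^{64}$,
$$
\left|\mathbb E\left[(-1)^{\langle\lambda,v_j\rangle}\Phi\right]\right|
\le R\,2^{-N^3}+2^{N'/8+R^2}\,2^{(1-N')/2}
\le R\,2^{-N^3}+2^{-N'/4}\le2^{-N}.\qquad∎
$$

### B.6 Main Results

*Proof of Theorem 2.* Apply Lemma 2 to the distribution of Section B.2. After position $T_k$ come the final line and at most $R$ generated tokens. By Lemma 3, the value $(-1)^{\text{answer}}$ of the selection network is computed by a $k$-observer of cost $R^{15}(R+1)\le N_k^2$.

Apply Lemma 5 with $\lambda$ equal to the last standard basis vector. The selection network has accuracy at most $\frac12+2^{-N_k-1}$. So the original model has accuracy at most $\frac12+2^{-N_k-1}+2^{-2R}\le\frac12+2^{-R}$. ∎

*Proof of Corollary 2.1.* Let $\pi$ be the model's pattern. If $\sigma$ begins with $\mathsf G$, prepend $\mathsf A$ to both $\sigma$ and $\pi$. If $\sigma$ ends with $\mathsf A$, append $\mathsf G$ to both. This turns $\sigma$ into $(\mathsf{AG})^k$ with $2k\le|\sigma|+2$. It turns $\pi$ into a pattern $\pi'$ that avoids $(\mathsf{AG})^k$ and has at most $L+1$ attention layers.

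We build a model with pattern $\pi'$ for the programs of Section B.2. It runs the given model on a modified program.

- If $\mathsf A$ was prepended, the new first layer uses unique-hard attention to replace each reference in segment 1 by the literal that it points to. This deletes the $\mathsf A$-edges into segment 1.
- If $\mathsf G$ was appended, every line of segment $k$, and the final line, is presented as `print c` with the same operand. This deletes the $\mathsf G$-edges on those lines.

The modified program has shape $\sigma$, and so does each of its prefixes. By causality, the given model outputs the bit logged at each position with probability at least $2/3$. Run $O(\log n)$ independent copies in parallel and take majorities. All logged bits are then correct simultaneously with probability at least $2/3$. If $\mathsf G$ was appended, the new last layer executes segment $k$ and the final line on the operands obtained in this way.

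The new model has accuracy at least $2/3$ and size $R'=R^c\ge R_0$, where $c$ is an absolute constant that does not depend on the segment lengths. Theorem 2 therefore forces
$$n<(R')^{2^{L+1+2k+7}}\le R^{\,c\,2^{L+|\sigma|+10}}.$$
Taking logarithms twice gives the stated bound. For $R=n^{o(1)}$ that bound tends to infinity, so no fixed pattern that avoids $\sigma$ suffices. Theorem 1 gives the converse. ∎

## C Proofs: Exact Log-Precision Hybrids

*Proof of Theorem 3.* Suppose that such a family solves $\mathrm{Eval}(\mathsf{AGA})$. Let $f:\{0,1\}^d\to\{0,1\}$ belong to an $\mathsf{NC}^1$ family. We construct constant-depth threshold circuits of polynomial size for $f$.

Barrington's theorem (1989) gives a polynomial-length sequence of instructions, each of which applies one of two permutations in $S_5$ according to one input bit. Their product is the identity when $f=0$ and a prescribed 5-cycle when $f=1$. Choose a cycle that moves variable 2 into variable 1, and factor each permutation into transpositions.

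We obtain transpositions $\tau_1,\dots,\tau_m$ and conditions $b_1,\dots,b_m$, each of which is an input bit, its negation or a constant. Starting from $(0,1,0,0,0)$ and applying $\tau_i$ exactly when $b_i(w)=1$ leaves $f(w)$ in variable 1. After padding with false conditions, we may assume $d\le m\le\mathrm{poly}(d)$.

**The Programs.** First print a table $x\in\mathbb F_2^m$. Then write $m$ routines, each preceded by `print 0`. Routine $r$ consists of $m$ *chunks*, and chunk $(r,i)$ is specified by a mask $z\in\mathbb F_2^m$. Its $u$-th line is a swap by $\tau_i$, with operand $y_u$ if $z_u=1$ and operand $0$ otherwise. The chunk therefore has the effect of $\tau_i$ if $\langle z,x\rangle=1$, and has no effect otherwise. The final line prints the last bit logged by a chosen routine.

These programs have shape $\mathsf{AGA}$ and at most $m^4$ lines. Use the model for context length $m^4$. Let $B=O(\log m)$ bound the total number of memory bits in each of its two recurrent blocks. For large $m$,
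$$m^22^B<2^{m-B}\qquad\text{and}\qquad B\le m/4 .$$

**Making the First Block Local.** The first recurrent block is a transducer with at most $2^B$ memories. Some set $X$ of at least $2^{m-B}$ tables leaves it with the same memory.

Now go through the chunks in order. The memory entering chunk $(r,i)$ has been fixed by the earlier choices. Choose a set $U_{r,i}$ of at least $2^{m-B}$ masks that all lead to the same memory at the end of the chunk.

If $\langle z,x\rangle$ is constant over $z\in U_{r,i}$, then $x$ is orthogonal to all differences of elements of $U_{r,i}$. These differences span a space with at least $2^{m-B}$ elements, so there are at most $2^B$ such $x$. Since $m^22^B<|X|$, we can fix $x\in X$ for which both values occur in every $U_{r,i}$. For each $b\in\{0,1\}$, fix $z_{r,i}^b\in U_{r,i}$ with $\langle z_{r,i}^b,x\rangle=b$.

Given inputs $\mathbf w=(w_1,\dots,w_m)$ to $f$, use the mask $z_{r,i}^{b_i(w_r)}$ in chunk $(r,i)$. Routine $r$ then computes $f(w_r)$. The memories at all chunk boundaries are constants, so the first block's output on each chunk depends on at most one input bit. Its output on the final line depends only on the chosen routine, and its output on every other line is constant.

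**Listing Candidates.** Let $h(\mathbf w,r)$ be the state of the final line after the attention block, when routine $r$ is chosen. By the previous step and the assumption on attention layers, constant-depth threshold circuits of polynomial size compute $h(\mathbf w,r)$.

Let $s(\mathbf w)\in\{0,1\}^B$ be the memory of the last recurrent block just before the final line. By causality it does not depend on $r$. Hence some function $F$ satisfies
$$f(w_r)=F\big(s(\mathbf w),h(\mathbf w,r)\big)\quad\text{for all }r .$$
The function $F$ has $O(\log m)$ input bits, so it has a lookup table of polynomial size. A constant-depth threshold circuit of polynomial size can therefore output all the candidate vectors
$$\big(F(s,h(\mathbf w,r))\big)_{r=1}^m,\qquad s\in\{0,1\}^B .$$
One of them equals $(f(w_1),\dots,f(w_m))$.

**From a List to a Circuit.** We use the halving algorithm (Littlestone, 1988), in the spirit of the results on enumerable languages by Amir, Beigel and Gasarch (2003).

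Predict $f(w_r)$ by a majority vote among those $s$ whose candidate is correct in coordinates $1,\dots,r-1$. Each mistake eliminates at least half of the remaining $s$, and $s(\mathbf w)$ is never eliminated. So at most $B$ of the $m$ predictions are wrong.

Let $\nu$ be any distribution on $\{0,1\}^d$, and draw the $w_r$ independently from $\nu$. Some coordinate $r$ has error probability at most $B/m\le1/4$. By averaging, we can fix the other inputs without exceeding this error. Hardwire these inputs and their values under $f$. The prediction is now a constant-depth threshold circuit of polynomial size in $w_r$ alone. Its size and depth bounds do not depend on $\nu$.

By the minimax theorem, some distribution over these circuits is correct with probability at least $3/4$ on every input. By Hoeffding's inequality and a union bound over the $2^d$ inputs, the majority of some $O(d)$ of them is correct everywhere. Thus $\mathsf{NC}^1\subseteq\mathsf{TC}^0/\mathrm{poly}$, contrary to the assumption. ∎
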